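# Near-optimal prediction in low tubal-rank plus sparse tensor regression with random loadings and ill-conditioned predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast rates for efficient tensor regression estimators usually rest on restricted strong convexity, and they deteriorate with the condition number of the predictors. We study a $d_1\times d_2\times d_3$ coefficient that is the sum of a tensor of tubal rank at most $r$ and a tensor with at most $s$ nonzero column fibers. We assume that its loadings along the first mode are independent Gaussian variables. Everything else about it is arbitrary, and no incoherence or spikiness condition is imposed. Suppose that the predictors are tensor normal with an unknown, nonsingular and arbitrarily ill-conditioned covariance, and that the three dimensions are large and comparable. We give a polynomial-time estimator with prediction error $\sigma^2\{r(d_1+d_2)d_3+sd_1\}/n$ once $n$ exceeds the quantity in braces. Both statements hold up to factors that are polylogarithmic in the dimensions, $n$ and the signal-to-noise ratio, and the rate is optimal up to such factors. For a general known Gaussian covariance, the condition number is replaced by a cost that measures only the coupling between horizontal slices. With random loadings, the same algorithm gives fast rates in two further settings. The first is completion and multi-task low-rank regression under any bounded sampling distribution, where the predictor may abstain with small probability. The second is multi-task sparse regression with any common fixed design and at least polylogarithmically many tasks.

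**MSC2020 subject classifications:** Primary 62J07, 62C12; secondary 15A69.

**Keywords and phrases:** Tensor regression, tubal rank, ill-conditioned design, random effects, multi-task learning, matrix completion.

## 1. Introduction

Regression on tensor-valued predictors is a standard tool in imaging and in spatio-temporal analysis [30, 16]. In its basic form, one observes

$$y_l=\langle\mathcal B^*,\mathcal X_l\rangle+\varepsilon_l,\qquad l=1,\dots,n,\tag{1}$$

where $\mathcal B^*,\mathcal X_l\in\mathbb R^{d_1\times d_2\times d_3}$ and $n$ is much smaller than $D=d_1d_2d_3$. Roy and Michailidis [17] proposed the decomposition $\mathcal B^*=\mathcal L^*+\mathcal S^*$. The baseline effect $\mathcal L^*$ has tubal rank at most $r$ [14], and the idiosyncratic effect $\mathcal S^*$ has at most $s$ nonzero column fibers. The number of free parameters is of order

$$\mathrm{df}=r(d_1+d_2)d_3+sd_1 .$$

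Their analysis uses a spikiness bound on $\mathcal L^*$. To obtain restricted strong convexity, it also assumes that the eigenvalues of the predictor covariance are bounded above and below. Conditions of these kinds appear in the general theory of [16], in the recent tubal-rank theory of [18] and in the low-rank plus sparse theory of [19].

The eigenvalue condition is hard to justify in the applications that motivate the model, because neighboring voxels and consecutive time points are strongly correlated. Whitening does not help. A linear map along the third mode changes the tubal rank, and a map along the second or third mode destroys the sparsity. For worst-case coefficients the difficulty appears to be real. In sparse regression, exhaustive search attains the fast prediction rate for every design, but there are several lower bounds for efficient methods [28, 29, 11]. Worst-case matrix completion has similar barriers [12].

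In this paper we show that the condition can be removed, for the common covariance models, when the loadings of $\mathcal B^*$ along the first mode are independent Gaussian variables. The other factor of $\mathcal L^*$, the positions of the nonzero fibers and all magnitudes remain arbitrary. In the summary below, $\ell$ denotes a logarithm of the dimensions, the sample size and a known upper bound on the signal-to-noise ratio.

1. **Tensor regression.** For Gaussian predictors with known covariance and $n\gtrsim\kappa\ell^9\mathrm{df}$, a polynomial-time estimator has prediction error $O(\kappa\ell^9\sigma^2\mathrm{df}/n)$ with any fixed probability (Theorem 3.6). Here $\kappa$ is the cost of a given splitting of the covariance. One can always take $\kappa$ to be the condition number. One can take $\kappa=1$ for every Kronecker product and every Kronecker sum, even a singular one. A nonsingular tensor normal covariance need not be known if $\ell\max_kd_k^2$ is at most a small multiple of $\min(D,n)$ (Corollary 3.6.1). The rate $\sigma^2\mathrm{df}/n$ cannot be improved (Proposition 3.7).
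2. **Completion and multi-task low-rank regression.** Suppose that each predictor involves a single horizontal slice and is drawn from an arbitrary unknown bounded distribution. We predict with mean squared error $O(\ell^5\sigma^2\mathrm{df}/n)$, abstaining with probability $O(\ell^5\mathrm{df}/n)$ (Theorem 4.1).
3. **Multi-task sparse regression.** For any common fixed design and any support of size $s$, order $\ell^2$ tasks suffice for prediction error $O(\ell^5\sigma^2s/n)$ in polynomial time (Corollary 4.2).

Random coefficients have been used before to weaken conditions on the design. The results of [6, 9] still require incoherent or locally well-conditioned dictionaries. Closest in spirit is [7], which treats sparse regression with an arbitrary design and a random support, using a number of samples polynomial in the sparsity. In our setting the support and the subspaces are worst-case, and the dependence on them is linear. Data-driven rescaling for the Lasso is studied in [13] under structural assumptions on the covariance.

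Reduced-rank regression with one common design needs no design condition [5], but that argument does not extend to task-specific designs or to sums of structures. The existing fast rates there need restricted eigenvalues [15], distributional and task-diversity conditions [21, 27], or a global nonconvex minimizer [8]. Exact completion is known for incoherent matrices under uniform or expander sampling [24, 4]. Weighted trace norms allow arbitrary sampling distributions, at a slow rate [10].

Our estimator is a ridge regression with a learned block-diagonal prior covariance. This working model is that of sparse Bayesian learning [20, 22, 23] and multi-task feature learning [3]. The statistic we use is related to adaptive beamforming [25], and the multiplicative growth of the covariance resembles parallel packing algorithms [26]. In the noiseless case, [22] analyzes the likelihood when the coefficient rows are exactly orthogonal, which requires at least as many tasks as active variables. To our knowledge, the update rule and its design-free finite-sample analysis are new.

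Section 2 describes the model and the algorithm. Section 3 states the error bounds, and Section 4 gives the applications. Section 5 discusses the limitations. All proofs are in Appendix A.

**Notation:** $\mathrm{Vec}$ stacks the horizontal slices $B_{i::}$ of a tensor. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $M\succeq0$ we write $\|x\|_M^2=x^TMx$ and $\|\mathcal B\|_M=\|\mathrm{Vec}(\mathcal B)\|_M$. The letter $C$ denotes universal constants. Running times count exact real operations, including matrix factorizations.

## 2. The random loadings model and its estimation

With the third index taken modulo $d_3$, write

$$\mathcal L^*_{ijk}=\sum_{a=1}^r\sum_{h}\mathcal U_{iah}\mathcal V_{a,j,k-h},\qquad\mathcal S^*_{ijk}=\omega_{jk}\mathcal G_{ijk}.\tag{2}$$

Here $1\le r\le\min(d_1,d_2)$, and $\omega$ has at most $s\le d_2d_3$ nonzero entries. The first formula is the t-product $\mathcal U*\mathcal V$. Every coefficient in the model of [17] has the form (2). We take the *loadings* $\mathcal U$ and $\mathcal G$ to have i.i.d. $N(0,1)$ entries, while $\mathcal V$ and $\omega$ are fixed and unknown.

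The horizontal slices of $\mathcal B^*$ are then i.i.d. The covariance of a slice of $\mathcal L^*$ has rank at most $rd_3$ and commutes with the cyclic shift in $k$. It is therefore block diagonal in the real Fourier basis, with blocks of size at most $2d_2$. The covariance of a slice of $\mathcal S^*$ is diagonal, with rank at most $s$. So both components have low-rank, block-diagonal covariances in known bases.

This leads to the following **block model**. The coordinates of $\mathbb R^p$ are partitioned into known blocks $b$ of sizes $p_b$. For tasks $i=1,\dots,T$, one observes

$$y_i=A_i\beta_i+z_i,\qquad\beta_i=\sum_{a=1}^mu_{ia}v_a,\qquad m\le p.\tag{3}$$

- The known matrices $A_i$ have $p$ columns and are otherwise arbitrary.
- Each unknown vector $v_a$ is supported in a single block $b(a)$.
- The $u_{ia}$ are independent and symmetric, with $\mathbb Eu_{ia}^2=1$ and $\mathbb Eu_{ia}^4\le3$.
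- The $z_i$ are centered, independent of each other and of the loadings, and have covariance at most $\sigma^2I$.
- We know $\sigma$ and a number $\Lambda_0\ge2$ with $\max_i\|A_i\|^2\max_a\|v_a\|^2\le\Lambda_0\sigma^2$.

### 2.1. Estimation of the coefficient

Rescale so that $\sigma=1$ and $\max_i\|A_i\|=1$. Put $\ell_0=\lceil\log_2(\Lambda_0Tp)\rceil$ and $N=40\ell_0^2$. The algorithm runs for $\ell_0$ epochs of $40\ell_0$ rounds each, and it maintains a block-diagonal matrix $Z\succ0$. In round $t$ it uses the levels

$$\tau_t=10^5\ell_0^2\,2^{\ell_0-\lfloor(t-1)/(40\ell_0)\rfloor},\qquad\lambda_b=\tau_t(T+Np_b),\qquad\theta_b=\frac{\lambda_b}{1000\ell_0},$$

which are halved after each epoch. Let $A_{ib}$ denote the columns of $A_i$ in block $b$. The parameter $\rho$ equals $1$, except in part (b) of Theorem 3.3.

**Algorithm 1** (Covariance inflation)

*Initialize:* Set $Z=I/(Tp)$. Give the tasks independent uniform labels in $\{1,\dots,2N\}$. Let $J_t$ be the set of tasks with label $t$, let $I_t$ be the set with label at least $t$, and put $\eta_t=1/(2N-t+1)$.

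*For* $t=1,\dots,N$:

*Step 1.* With $Q_i=(I+A_iZA_i^T)^{-1}$, compute for every block

$$H_b=\sum_{i\in I_t}A_{ib}^TQ_iA_{ib},\qquad G_b=\frac1{\eta_t}\sum_{i\in J_t}A_{ib}^TQ_iy_iy_i^TQ_iA_{ib}.$$

*Step 2.* For all blocks simultaneously, set

$$W_b=TG_b+N\big(\langle Z_b,G_b\rangle+\rho\lambda_b\big)Z_b^{-1},\qquad P_b=(W_b+\theta_bH_b)^{-1}W_b,$$

and replace $Z_b$ by $Z_b+4P_bZ_bP_b^T$.

*Output:* With the final $Z$, return $\hat\beta_i=ZA_i^TQ_iy_i$ for $i\in I_{N+1}$. To estimate the other tasks, restart with all labels shifted by $N$ modulo $2N$.

**Step 1** measures what the current ridge fit leaves unexplained. The quantity $\|v_a\|^2_{H_{b(a)}}$ bounds the squared bias due to $v_a$. The loadings of a fresh batch are independent, so the other components cannot systematically cancel $v_a$ in the residuals, however strongly the columns of the design are correlated. A large bias is therefore visible in $G_b$.

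**Step 2** inflates $Z_b$ in the directions where $W_b$ is large relative to $H_b$. Many directions may be inflated wrongly. Their total cost is nevertheless bounded through the identity $Q_iA_iZA_i^TQ_i=Q_i-Q_i^2$, which holds for every design.

The algorithm does not use $m$, the ranks or the active blocks.

## 3. Theoretical results

We measure the prediction error. It equals $\sum_i\|A_i(\hat\beta_i-\beta_i)\|^2$ in the block model, and $\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2$ in model (1) with predictor covariance $\Sigma$.

**Additional notation:** In the block model, put

$$\mathrm{edf}=\sum_{a=1}^m\min\Big\{T+p_{b(a)},\ \sigma^{-2}\sum_i\|A_iv_a\|^2\Big\}.$$

Let $\mathcal F_t$ be generated by $J_1,\dots,J_{t-1}$ and by the loadings and errors of the tasks in these sets.

Lemma 3.1 describes one update, and Lemma 3.2 shows that the update detects each component with constant probability. Together they give Theorem 3.3, the main technical result. Lemmas 3.4 and 3.5 then transfer it to model (1).

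**Lemma 3.1.** *Let $Z,W\succ0$, $H\succeq0$ and $\theta>0$. Put $P=(W+\theta H)^{-1}W$ and $Z_+=Z+4PZP^T$. Then, for all vectors $v$ and $x$:*

*(i) $\langle H,Z_+-Z\rangle\le\langle W,Z\rangle/\theta$;*

*(ii) $\|Px\|_{Z_+^{-1}}\le\frac12\|x\|_{Z^{-1}}$;*

*(iii) $\|v-Px\|_H^2\le\|v-x\|_H^2+\theta\|Hv\|_{W^{-1}}^2$.*

**Lemma 3.2.** *Fix a round $t$ and a component $a$, and let $b=b(a)$. Suppose that one of the following holds:*

*(a) $\rho=1$ and $\|v_a\|_{H_b}^2\le\lambda_b$;*

*(b) all the $A_i$ are equal and $|I_t|\ge500N$.*

*Then, given $\mathcal F_t$, we have $\|H_bv_a\|^2_{W_b^{-1}}\le108$ with probability at least $1/4$.*

**Theorem 3.3.** *In the block model (3), suppose that either (a) $\rho=1$, or (b) all the $A_i$ are equal, $T\ge2000N$ and $\rho=1/p$. Let $Q_i$ be the matrix used to compute $\hat\beta_i$. Then*

$$\mathbb E\sum_i\|A_i(\hat\beta_i-\beta_i)\|^2\le\mathbb E\sum_i\big\{\|Q_iA_i\beta_i\|^2+\sigma^2\mathrm{tr}(I-Q_i)\big\}\le C\sigma^2\ell_0^5(\mathrm{edf}+\rho p).\tag{4}$$

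In part (a) the designs enter only through the logarithm $\ell_0$, since $\mathrm{edf}\le\sum_a(T+p_{b(a)})$. Each component is charged $T$ for its loadings and $p_{b(a)}$ for its direction. A weak component is charged only its energy, so the bound also covers approximately low-rank and approximately sparse coefficients.

We now return to model (1). Call a positive semidefinite $D\times D$ matrix *$g$-separable* if, after an orthogonal change of basis in the first mode, it is block diagonal with respect to groups of at most $g$ horizontal slices. The diagonal blocks are arbitrary. A *splitting* of $\Sigma$ is a list of $g_j$-separable matrices $\Sigma^{(j)}$, with their bases and groups, and of weights $c_j>0$ such that

$$\Sigma^{(j)}\preceq\Sigma\ \text{ for each }j,\qquad\Sigma\preceq\sum_jc_j\Sigma^{(j)}.$$

Its *cost* is $\kappa=\sum_jc_jg_j$.

**Assumption 1.** *The coefficient is given by (2), with i.i.d. $N(0,1)$ loadings and arbitrary fixed $\mathcal V$ and $\omega$.*

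**Assumption 2.** *The $\mathrm{Vec}(\mathcal X_l)$ are i.i.d. $N(0,\Sigma)$. The errors are i.i.d. centered normal, with positive variance at most $\sigma^2$. Predictors, errors and loadings are independent. We know $\sigma$ and a number $\Lambda\ge2$ with $\|\Sigma\|\,\mathbb E\|\mathcal B^*\|_F^2\le\Lambda\sigma^2$.*

**Assumption 3.** *We are given a matrix $\tilde\Sigma$ and a splitting of it with cost $\kappa\ge1$. Moreover $\Sigma=\tilde\Sigma^{1/2}(I+\Xi)\tilde\Sigma^{1/2}$ for a symmetric $\Xi$ on the range of $\tilde\Sigma$, with $\|\Xi\|_F\le1$ and $\|\Xi\|\le n^{-1/2}$.*

- Assumption 1 allows $\mathcal L^*$ to be arbitrarily coherent along the second and third modes, and arbitrarily ill-conditioned. The two components need not be identifiable.
- Assumption 2 involves only the largest eigenvalue of $\Sigma$, and $\Lambda$ enters the bounds only through its logarithm.
- Assumption 3 holds with $\Xi=0$ when $\Sigma$ and a splitting are known. The choice $\Sigma^{(1)}=\lambda_{\min}(\Sigma)I$ makes $\kappa$ the condition number.
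- Diagonalizing $\Sigma_1$ gives $\kappa=1$ for $\Sigma_1\otimes\Sigma_{23}$, for $\Sigma_1\otimes I+I\otimes\Sigma_{23}$ and for their inverses. The real Fourier basis gives $\kappa\le2$ for every covariance that is invariant under cyclic shifts of the first mode. Costs add under sums of covariances.

**Lemma 3.4.** *Suppose that Assumption 1 holds and that $\tilde\Sigma$ has a given splitting of cost $\kappa$. Let $Y=\tilde\Sigma^{1/2}\mathrm{Vec}(\mathcal B^*)+\nu\xi$, where $\xi$ is an independent standard normal vector on the range of $\tilde\Sigma$. Given $\nu$ and $\Lambda_1\ge2$ with $\|\tilde\Sigma\|\,\mathbb E\|\mathcal B^*\|_F^2\le\Lambda_1\nu^2$, one can compute from $Y$ an estimator satisfying*

$$\mathbb E\|\hat{\mathcal B}-\mathcal B^*\|_{\tilde\Sigma}^2\le C\kappa\nu^2\log^5(\Lambda_1D)\,\mathrm{df}.$$

**Lemma 3.5.** *Let $x_1,\dots,x_{n'}$ be i.i.d. $N(0,I+\Xi)$, where $\|\Xi\|_F\le1$ and $\|\Xi\|\le n'^{-1/2}$. Let $y_l=\langle x_l,h\rangle+\varepsilon_l$, where $\|h\|\le\varsigma$ and the errors are independent of the $x_l$ and i.i.d. centered normal, with positive variance at most $\varsigma^2$. For $K\ge500$ put $\nu^2=K\varsigma^2/n'$. Let $\xi$ be an independent standard normal vector. Then the law of*

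$$\frac1{n'}\sum_ly_lx_l+\Big(\nu^2-\frac{\|y\|^2}{n'^2}\Big)_+^{1/2}\xi\tag{5}$$

*is within $2/\sqrt K$ of $N(h,\nu^2I)$ in total variation.*

**Theorem 3.6.** *Suppose that Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $\ell=\lceil\log_2(16\Lambda nD/\delta)\rceil$, and suppose that $n\ge C\kappa\delta^{-3}\ell^9\mathrm{df}$. There is an estimator, which does not use $r$ or $s$, such that with probability at least $1-\delta$,*

$$\|\hat{\mathcal B}-\mathcal B^*\|_\Sigma^2\le C\kappa\delta^{-3}\ell^9\,\sigma^2\,\frac{r(d_1+d_2)d_3+sd_1}{n}.\tag{6}$$

*Its running time is polynomial in $n$, $D$, $\ell$ and the length of the splitting.*

The probability is over the loadings, the sample and the internal randomness of the estimator. The first term in (6) counts the parameters of $\mathcal L^*$, and the second counts those of $\mathcal S^*$. No smallest eigenvalue appears. There is also no counterpart of the nonvanishing identifiability term in [1, 17], because the loss concerns only the sum of the two components.

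**Corollary 3.6.1.** *Suppose that Assumptions 1 and 2 hold with $\Sigma=\Sigma_1\otimes\Sigma_2\otimes\Sigma_3$, where the factors are unknown positive definite matrices. Suppose also that $C\ell\max_kd_k^2\le\min(D,n)$ and $n\ge C\delta^{-3}\ell^9\mathrm{df}$. Then a polynomial-time estimator satisfies (6) with $\kappa=1$, with probability at least $1-\delta$.*

Random loadings do not lower the statistical difficulty of the problem.

**Proposition 3.7.** *Let $\Sigma=I$ and let the errors be $N(0,\sigma^2)$. For every estimator there are $\mathcal V$ and $\omega$, with $\mathbb E\|\mathcal B^*\|_F^2\le C\sigma^2D/n$, such that under Assumption 1,*

$$\mathbb P\Big(\|\hat{\mathcal B}-\mathcal B^*\|_F^2\ge\frac{\sigma^2\mathrm{df}}{24n}\Big)\ge\frac1{1200}.$$

In particular, the factor $d_3$ in $\mathrm{df}$ cannot be dropped. It appears in [18] but is missing from the first term of [17, Theorem 3.4].

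## 4. Applications to completion and multi-task regression

When each predictor involves a single horizontal slice, we need neither Gaussian predictors nor any knowledge of their distribution.

**Theorem 4.1.** *Suppose that Assumption 1 holds. Let $(i_l,X_l)$, $l\le n+1$, be i.i.d. from an arbitrary unknown distribution on $\{1,\dots,d_1\}\times\mathbb R^{d_2\times d_3}$. Let $y_l=\mu_l+\varepsilon_l$, where $\mu_l=\langle B^*_{i_l::},X_l\rangle$ and the errors are i.i.d. and centered, with variance at most $\sigma^2$. Let predictors, errors and loadings be independent. Suppose that $\sigma$ and $\Lambda\ge2$ are known and that $\|X_l\|_F^2\,\mathbb E\|\mathcal B^*\|_F^2\le\Lambda\sigma^2$ almost surely.*

*There is a polynomial-time procedure which, given the first $n$ observations and $(i_{n+1},X_{n+1})$, either abstains or returns $\hat\mu$, and which satisfies*

$$\mathbb P(\text{abstain})+\sigma^{-2}\,\mathbb E\big[(\hat\mu-\mu_{n+1})^2\,\mathbf 1\{\text{no abstention}\}\big]\le C\log^5(\Lambda nD)\,\frac{\mathrm{df}}n.$$

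If the $X_l$ are indicators of entries, this is tensor completion under an arbitrary sampling distribution. If $d_3=1$ and $s=0$, it covers the completion of a matrix $UV$ with Gaussian $U$ and arbitrary $V$. It also covers the learning of a shared $r$-dimensional representation for $d_1$ tasks, each with its own arbitrary bounded predictor distribution. In both cases the rate is $r(d_1+d_2)/n$ up to logarithmic factors. Some abstention is needed for an error proportional to $\sigma^2$, since the test entry may lie in a column that was never observed.

**Corollary 4.2.** *Let $X\in\mathbb R^{n\times p}$ be any fixed matrix, and let $\omega\in\mathbb R^p$ have at most $s$ nonzero entries, where $s\ge1$. For $i\le T$ let $y_i=X\beta_i+z_i$ with $\beta_{ij}=\omega_ju_{ij}$. Let the loadings and errors be as in (3), and suppose that $\|X\|^2\max_j\omega_j^2\le\Lambda_0\sigma^2$. If $T\ge C\ell_0^2$, then Algorithm 1 with $\rho=1/p$ satisfies*

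$$\mathbb E\,\frac1{nT}\sum_i\|X(\hat\beta_i-\beta_i)\|^2\le C\ell_0^5\,\frac{\sigma^2s}n.$$

The loadings may be random signs. The number of tasks may be far smaller than $s$, so the span of the active columns cannot be read off from the responses.

## 5. Discussion

Independent loadings can take the place of restricted strong convexity, incoherence and spikiness in low tubal-rank plus sparse regression. The result has four limitations.

- It is an average-case statement in the loadings.
- It concerns prediction. It does not recover $\mathcal L^*$ and $\mathcal S^*$ separately, which is impossible under our assumptions alone.
- The constants and logarithmic factors are large, and we make no claim about performance at practical sample sizes.
- For a covariance that couples the horizontal slices in an arbitrary way, the only splitting we can guarantee has cost $d_1$, and then (6) is uninformative. We do not know whether the rate $\sigma^2\mathrm{df}/n$ is attainable in polynomial time, up to logarithmic factors, for every covariance.

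## Appendix A: Proofs

**Proof of Lemma 3.1.** Let $M=W^{-1/2}HW^{-1/2}$, with eigenvalues $\gamma_j\ge0$. Then $P=W^{-1/2}(I+\theta M)^{-1}W^{1/2}$.

(i) Since $4\gamma/(1+\theta\gamma)^2\le1/\theta$, we have $4P^THP\preceq W/\theta$. Take the inner product with $Z$.

(ii) The inequality $\|x\|_{Z^{-1}}\le\alpha$ is equivalent to $xx^T\preceq\alpha^2Z$. It implies $Pxx^TP^T\preceq\alpha^2PZP^T\preceq\alpha^2Z_+/4$.

(iii) Write $v-Px=P(v-x)+(I-P)v$. Let $a_j$ and $c_j$ be the coordinates of $W^{1/2}(v-x)$ and $W^{1/2}v$ in an eigenbasis of $M$, and put $\pi_j=1/(1+\theta\gamma_j)$. By convexity, and since $1-\pi_j\le\theta\gamma_j$,

$$\|v-Px\|_H^2=\sum_j\gamma_j\big(\pi_ja_j+(1-\pi_j)c_j\big)^2\le\sum_j\gamma_ja_j^2+\theta\sum_j\gamma_j^2c_j^2 .$$

The last two sums are $\|v-x\|_H^2$ and $\|Hv\|_{W^{-1}}^2$. □

We use one further fact in the next two proofs. Put $H_{ib}=A_{ib}^TQ_iA_{ib}$. Since $A_i^TQ_iA_i\preceq Z^{-1}$ and $Z$ is block diagonal,

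$$H_{ib}\preceq Z_b^{-1},\qquad\text{and hence}\qquad H_{ib}Z_bH_{ib}\preceq H_{ib}.\tag{7}$$

**Proof of Lemma 3.2.** Condition on $\mathcal F_t$, which fixes $Z$ and $I_t$. The indicators $\chi_i=\mathbf 1\{i\in J_t\}$, $i\in I_t$, are then i.i.d. Bernoulli with mean $\eta=\eta_t\ge1/(2N)$. They are independent of the loadings and errors of these tasks, which keep their original law.

Drop the indices $a$ and $b$, so that $v=v_a$, $u_i=u_{ia}$, $H_i=H_{ib}$ and $Z=Z_b$. Because $v$ is supported in block $b$,

$$x_i:=A_{ib}^TQ_iy_i=u_iH_iv+\zeta_i,$$

where the family $(\zeta_i)$ is independent of $(u_i)$ and $(\chi_i)$. Define

$$w=\frac1\eta\sum_{J_t}u_ix_i,\qquad e_1=\sum_{I_t}\Big(\frac{\chi_iu_i^2}\eta-1\Big)H_iv,\qquad e_2=\frac1\eta\sum_{J_t}u_i\zeta_i .$$

Then $Hv=w-e_1-e_2$. Consider four events.

1. By Markov's inequality, $\eta^{-1}\sum_{J_t}u_i^2\le12T$ with probability at least $11/12$. On this event, Cauchy–Schwarz gives $\langle w,\xi\rangle^2\le12T\|\xi\|_G^2$ for all $\xi$.
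2. The coefficients in $e_1$ are independent and centered, with variance at most $3/\eta\le6N$. By (7), $\mathbb E\|e_1\|_Z^2\le6N\|v\|_H^2$. In case (a) it follows that $\|e_1\|_Z^2\le72N\lambda$ with probability at least $11/12$.
3. Given $J_t$ and $(\zeta_i)$, the mean of $\|e_2\|_Z^2$ is $\eta^{-2}\sum_{J_t}\|\zeta_i\|_Z^2$. So $\|e_2\|_Z^2$ is at most $12$ times this quantity with probability at least $11/12$.
4. By symmetry of the loadings, $\sum_{J_t}u_i\zeta_i^TZH_iv\ge0$ with probability at least $1/2$. On this event, $\sum_{J_t}\|\zeta_i\|_Z^2\le\sum_{J_t}\|x_i\|_Z^2=\eta\langle Z,G\rangle$.

All four events hold with probability at least $1/4$. The last two give $\|e_2\|_Z^2\le24N\langle Z,G\rangle$. Hence, for every $\xi$,

$$|\langle Hv,\xi\rangle|\le\sqrt{12T}\,\|\xi\|_G+\Big(\sqrt{72N\lambda}+\sqrt{24N\langle Z,G\rangle}\Big)\|\xi\|_{Z^{-1}}\le\sqrt{108}\,\|\xi\|_W .$$

This proves case (a).

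In case (b) all the $H_i$ are equal, so $e_1=\epsilon Hv$ for a centered scalar $\epsilon$ with variance at most $6N/|I_t|\le0.012$. Replace the second event by $\{|\epsilon|\le0.4\}$, which has probability at least $11/12$. Then $(1+\epsilon)Hv=w-e_2$ and $|\langle w-e_2,\xi\rangle|\le6\|\xi\|_W$. Therefore $\|Hv\|_{W^{-1}}^2\le100$. □

**Proof of Theorem 3.3.** The two runs have the same law, so it suffices to treat the tasks in $I_{N+1}$. After rescaling, $\|v_a\|^2\le\Lambda_0$. Define $H_b$ and $\lambda_b$ at time $N+1$ by the same formulas as before. The matrix $Z$ increases with $t$ and the set $I_t$ shrinks, so every $H_b$ decreases in the semidefinite order.

Let $E_t\in\mathcal F_t$ be the event that $\|v_a\|^2_{H_{b(a)}}\le\lambda_{b(a)}$ for every $a$ at all times up to $t$. On $E_t$, at time $t$,

$$\sum_a\|v_a\|^2_{H_{b(a)}}\le\sum_a\min\Big\{\tau_t(T+Np_{b(a)}),\ \sum_i\|A_iv_a\|^2\Big\}\le\tau_tN\,\mathrm{edf}.\tag{8}$$

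*Part 1: the bias is halved in each epoch.* Call round $t$ *good for $a$* if the conclusion of Lemma 3.2 holds, or if its hypothesis in the relevant case fails. This event lies in $\mathcal F_{t+1}$ and has conditional probability at least $1/4$ given $\mathcal F_t$. By the Azuma–Hoeffding inequality, a given epoch has fewer than $\ell_0$ good rounds for $a$ with probability at most $e^{-4\ell_0}$.

There are $m\ell_0\le4^{\ell_0}$ pairs of a component and an epoch. In case (b) we also have $|I_{N+1}|\ge T/4\ge500N$, except with probability $e^{-T/8}$. Thus, with probability at least $1-2^{-\ell_0}$, every pair has $\ell_0$ good rounds and, in case (b), $|I_t|\ge500N$ throughout. We show that $E_{N+1}$ holds on this event.

Fix $v=v_a$ and drop the block index. At time $1$, $\|v\|_H^2\le T\Lambda_0\le\lambda$. Suppose that $\|v\|_H^2\le\lambda$ at the start of an epoch. By monotonicity this persists during the epoch, so the conclusion of Lemma 3.2 holds in each good round.

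Start the epoch with $x=v$, so that $\|x\|_{Z^{-1}}^2\le\Lambda_0Tp\le2^{\ell_0}$. In each of the first $\ell_0$ good rounds, replace $x$ by $Px$. In the other rounds leave $x$ unchanged. By Lemma 3.1(ii), Lemma 3.1(iii) and monotonicity, at the start of the next epoch

$$\|x\|_{Z^{-1}}^2\le2^{-\ell_0},\qquad\|v-x\|_H^2\le108\ell_0\theta=0.108\lambda,$$

where $\theta$ and $\lambda$ belong to the epoch just completed. By (7), $\|x\|_H^2\le T2^{-\ell_0}\le1$. Hence $\|v\|_H^2\le2+0.216\lambda\le\lambda/2$, which is the bound required for the next epoch. By induction, $\mathbb P(E_{N+1}^c)\le2^{-\ell_0}$.

*Part 2: the effective dimension stays small.* Put

$$\Phi_t=\sum_{i\in I_t}\log\det(I+A_iZA_i^T),$$

evaluated at time $t$. Then $\Phi_1\le1$ and $\sum_{i\in I_t}\mathrm{tr}(I-Q_i)\le\Phi_t$. Removing tasks can only decrease $\Phi$. So concavity of the log-determinant and Lemma 3.1(i) give

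$$\Phi_{t+1}-\Phi_t\le\sum_b\frac{\langle W_b,Z_b\rangle}{\theta_b}=1000\ell_0\Big(\frac1{\tau_t}\sum_b\langle Z_b,G_b\rangle+\rho Np\Big).$$

Since $Z$ is block diagonal,

$$\sum_b\langle Z_b,G_b\rangle=\eta_t^{-1}\sum_{i\in J_t}y_i^T(Q_i-Q_i^2)y_i.$$

The loadings are uncorrelated, and $Q_i-Q_i^2$ is dominated both by $Q_i$ and by $I-Q_i$. Therefore

$$\mathbb E\Big[\sum_b\langle Z_b,G_b\rangle\,\Big|\,\mathcal F_t\Big]\le\sum_a\|v_a\|^2_{H_{b(a)}}+\Phi_t .$$

Put $\phi_t=\mathbb E[\Phi_t\mathbf 1_{E_t}]$. Using $E_{t+1}\subseteq E_t$ and (8), we obtain

$$\phi_{t+1}\le\Big(1+\frac{1000\ell_0}{\tau_t}\Big)\phi_t+1000\ell_0N(\mathrm{edf}+\rho p).$$

The levels decrease geometrically from epoch to epoch, and $\sum_{t\le N}1000\ell_0/\tau_t\le0.4$. Since $\rho p\ge1$, it follows that $\phi_{N+1}\le C\ell_0^5(\mathrm{edf}+\rho p)$.

*Part 3: the risk.* For $i\in I_{N+1}$ we have

$$A_i(\hat\beta_i-\beta_i)=-Q_iA_i\beta_i+(I-Q_i)z_i .$$

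Given $\mathcal F_{N+1}$, the matrix $Q_i$ is fixed and $(\beta_i,z_i)$ has its original law. This proves the first inequality in (4). It also shows that

$$\mathbb E\Big[\sum_{i\in I_{N+1}}\big\{\|Q_iA_i\beta_i\|^2+\mathrm{tr}(I-Q_i)\big\}\,\Big|\,\mathcal F_{N+1}\Big]\le\sum_a\|v_a\|^2_{H_{b(a)}}+\Phi_{N+1}.$$

On $E_{N+1}$, use (8) with $\tau_{N+1}=10^5\ell_0^2$, together with Part 2. On the complement, the left side is at most $Tm\Lambda_0+Tp\le2^{\ell_0+1}$, because $I-Q_i$ has rank at most $p$. By Part 1, this event contributes at most $2$. □

**Proof of Lemma 3.4.** We first write the tensor model as a block model. Suppose that slice $i$ is observed through an arbitrary matrix $\bar A_i$. Let $F$ be the real Fourier basis from Section 2, and set

$$A_i=[\bar A_iF,\ \bar A_i],\qquad\beta_i=\big(F^T\mathrm{Vec}(L^*_{i::}),\ \mathrm{Vec}(S^*_{i::})\big).$$

Diagonalizing the covariance of $\beta_i$ within each block gives (3), with Gaussian loadings and $p=2d_2d_3$. There are at most $rd_3$ components in blocks of size at most $2d_2$, and at most $s$ components in blocks of size one. Each satisfies $\|v_a\|^2\le\mathbb E\|\mathcal B^*\|_F^2$. Thus

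$$\mathrm{edf}+p\le rd_3(d_1+2d_2)+s(d_1+1)+2d_2d_3\le4\,\mathrm{df}.\tag{9}$$

If the slices are observed in groups of at most $g$, treat each group as one task. Pad smaller groups with independent slices that have zero design, and take $g$ copies of every block and every component. Then $T\le d_1$, and the bound (9) is multiplied by $g$.

Now fix $j$ and put $R=(\Sigma^{(j)})^{1/2}(\tilde\Sigma^{1/2})^+$, where $+$ denotes the pseudoinverse. Since $\Sigma^{(j)}\preceq\tilde\Sigma$, we have $\|R\|\le1$ and $R\tilde\Sigma^{1/2}=(\Sigma^{(j)})^{1/2}$. Adding independent $N(0,\nu^2(I-RR^T))$ noise to $RY$ produces

$$(\Sigma^{(j)})^{1/2}\mathrm{Vec}(\mathcal B^*)+N(0,\nu^2I).$$

The slices of $\mathcal L^*$ and $\mathcal S^*$ are i.i.d. centered Gaussian, so their joint law is invariant under orthogonal changes of basis in the first mode. In the basis attached to $\Sigma^{(j)}$, the last display is therefore a block model with groups of size at most $g_j$ and $\Lambda_0=2\Lambda_1$. Theorem 3.3(a) gives an estimator $\hat{\mathcal B}_j$ with

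$$\mathbb E\|\hat{\mathcal B}_j-\mathcal B^*\|^2_{\Sigma^{(j)}}\le Cg_j\nu^2\log^5(\Lambda_1D)\,\mathrm{df}.$$

Let $\hat{\mathcal B}$ minimize $\sum_jc_j\|\mathcal B-\hat{\mathcal B}_j\|^2_{\Sigma^{(j)}}$. This is an orthogonal projection of the tuple $(\hat{\mathcal B}_j)_j$ onto the constant tuples. Hence

$$\|\hat{\mathcal B}-\mathcal B^*\|_{\tilde\Sigma}^2\le\sum_jc_j\|\hat{\mathcal B}-\mathcal B^*\|^2_{\Sigma^{(j)}}\le\sum_jc_j\|\hat{\mathcal B}_j-\mathcal B^*\|^2_{\Sigma^{(j)}}.$$

Taking expectations completes the proof. □

**Proof of Lemma 3.5.** Scale so that $\varsigma=1$. Put $\bar h=(I+\Xi)h$ and $\psi=\mathrm{Var}(y_1)$, so that $\|\bar h\|\le2$ and $\psi\le3$. Put $q=\|y\|^2/(n'\psi)$, which is distributed as $\chi^2_{n'}/n'$.

Given $y$, the $x_l$ are independent with laws $N(y_l\bar h/\psi,\ I+\Xi-\bar h\bar h^T/\psi)$. If $q\le K/3$, the positive part in (5) is inactive, and (5) has conditional law

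$$N\big(q\bar h,\ \nu^2(I+\Delta)\big),\qquad\Delta=\frac qK(\psi\Xi-\bar h\bar h^T),\qquad\|\Delta\|_F\le\frac{7q}K .$$

The total variation distance between $N(a,I+\Delta)$ and $N(0,I)$ is at most $\|a\|/2+2\|\Delta\|_F$. This follows from Pinsker's inequality if $\|\Delta\|_F\le1/2$, and it is trivial otherwise. Here

$$\|a\|=\frac{\|q\bar h-h\|}\nu\le\frac{\sqrt{n'}\,|q-1|+q}{\sqrt K}.$$

Averaging over $y$, and using $\mathbb P(q>K/3)\le3/K$, bounds the distance by

$$\frac{\sqrt2+1}{2\sqrt K}+\frac{14}K+\frac3K\le\frac2{\sqrt K}.\qquad\square$$

**Proof of Theorem 3.6.** Split the sample into $\ell$ parts of size $n'=\lfloor n/\ell\rfloor$. Put

$$K=500\ell^2/\delta^2,\qquad\sigma_e=2^{\ell-e}\sigma,\qquad\nu_e^2=K\sigma_e^2/n',$$

and start from $\hat{\mathcal B}_0=0$.

At stage $e=1,\dots,\ell$, use the $e$th part to form the predictors $x_l=(\tilde\Sigma^{1/2})^+\mathrm{Vec}(\mathcal X_l)$ and the residuals $y_l-\langle\hat{\mathcal B}_{e-1},\mathcal X_l\rangle$. On the range of $\tilde\Sigma$, they follow the model of Lemma 3.5 with $h=\tilde\Sigma^{1/2}\mathrm{Vec}(\mathcal B^*-\hat{\mathcal B}_{e-1})$. Compute (5) with $\varsigma=\sigma_e$, add $\tilde\Sigma^{1/2}\mathrm{Vec}(\hat{\mathcal B}_{e-1})$, and call the result $Y_e$. Let $\hat{\mathcal B}_e$ be the estimator of Lemma 3.4 applied to $Y_e$, with $\nu=\nu_e$ and $\Lambda_1=2\Lambda n$. This choice is valid because $\tilde\Sigma\preceq2\Sigma$ and $\nu_e^2\ge\sigma^2/n$. Return $\hat{\mathcal B}_\ell$.

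Consider also an ideal process, in which $Y_e$ is replaced by $Y_e^\circ=\tilde\Sigma^{1/2}\mathrm{Vec}(\mathcal B^*)+\nu_e\xi_e$ with independent standard normal $\xi_e$. Apply Lemma 3.4 and Markov's inequality at each stage. With probability at least $1-\delta/4$, all the ideal estimates satisfy

$$\|\hat{\mathcal B}^\circ_e-\mathcal B^*\|_{\tilde\Sigma}^2\le\frac{4\ell}\delta\,C\kappa\nu_e^2\ell^5\mathrm{df}\le C'\kappa\delta^{-3}\ell^9\,\frac{\mathrm{df}}n\,\sigma_e^2\le\sigma_{e+1}^2.\tag{10}$$

The last step uses the assumption on $n$. Markov's inequality also gives $\|\mathcal B^*\|_{\tilde\Sigma}\le\sigma_1$ with probability at least $1-\delta/4$.

Couple the two processes stage by stage, with the same internal randomness. Suppose that they agree so far and that the current error is at most $\sigma_e$. By Lemma 3.5 we can arrange that $Y_e=Y_e^\circ$, except with conditional probability $2/\sqrt K\le\delta/(2\ell)$. So, with probability at least $1-\delta$, the processes agree throughout and (10) holds. Take $e=\ell$ and use $\Sigma\preceq2\tilde\Sigma$. □

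**Proof of Corollary 3.6.1.** Split the sample into three equal parts and put $d=\max_kd_k$. We use the following standard consequence of Bernstein's inequality and a net argument. Let $\xi_j$ be i.i.d. $N(0,I_k)$, and let the weights $a_j\in[0,a]$ sum to one. If $a(k+t)\le1$, then with probability at least $1-2e^{-t}$,

$$\Big\|\sum_ja_j\xi_j\xi_j^T-I\Big\|\le C\sqrt{a(k+t)}.\tag{11}$$

A fixed mode-$k$ fiber of a predictor has covariance proportional to $\Sigma_k$. By (11), its sample covariance over the first part is within factors $1/2$ and $3/2$ of its expectation. Whiten each mode by this estimate. The whitened predictors have covariance $\gamma\,\Gamma_1\otimes\Gamma_2\otimes\Gamma_3$, where $\mathrm{tr}\,\Gamma_k=d_k$ and each $\Gamma_k$ has condition number at most $3$.

Let $M_k$ be the average outer product of all whitened mode-$k$ fibers in the second part. After diagonalizing the other two factors, $M_k$ is a weighted average of outer products of independent $N(0,\gamma\Gamma_k)$ vectors, with weights at most $Cd_k/(nD)$. By (11) with $t=\ell$,

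$$(1-\epsilon)\gamma\Gamma_k\preceq M_k\preceq(1+\epsilon)\gamma\Gamma_k,\qquad\epsilon=C\sqrt{d^2\ell/(nD)}.$$

Put $\hat\gamma=\mathrm{tr}(M_1)/d_1$, and obtain $\tilde\Sigma$ from $\hat\gamma^{-2}M_1\otimes M_2\otimes M_3$ by undoing the whitening. This is a Kronecker product, so it has a splitting of cost $1$. Moreover $\|\Xi\|\le C\epsilon\le n^{-1/2}$ and $\|\Xi\|_F\le C\epsilon\sqrt D\le1$, by the condition on the dimensions. The total failure probability so far is at most $12e^{-\ell}\le\delta/2$. Apply Theorem 3.6 to the third part, with $\delta/2$ in place of $\delta$. □

**Proof of Proposition 3.7.** One of the numbers $q=sd_1$, $rd_1d_3$, $rd_2d_3$ is at least $\mathrm{df}/3$. In each case we arrange that $\mathrm{Vec}(\mathcal B^*)$ is conditionally $N(0,\sigma^2\Gamma/n)$, where

$$\mathbb E\,\mathrm{tr}\,\Gamma=q,\qquad\mathbb E\,\mathrm{tr}\,\Gamma^2\le3q,\qquad\mathbb E(\mathrm{tr}\,\Gamma)^2\le3q^2 .$$

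- For $q=sd_1$, take $\mathcal V=0$ and give $\omega$ exactly $s$ nonzero entries, each equal to $\sigma/\sqrt n$. Then $\Gamma$ is a coordinate projection.
- For $q=rd_1d_3$, take $\omega=0$ and $\mathcal V_{ajk}=\sigma n^{-1/2}\mathbf 1\{j=a,\ k=0\}$. Again $\Gamma$ is a coordinate projection.
- For $q=rd_2d_3$, take $\omega=0$, give $\mathcal V$ i.i.d. $N(0,\sigma^2/(nd_1d_3))$ entries, and condition on $\mathcal U$. The nonzero eigenvalues of $\Gamma$ are those of the matrices $U_f^*U_f/d_1$, each repeated $d_2$ times. Here $U_f$ is the normalized $f$th Fourier slice of $\mathcal U$, a standard real or complex Gaussian $d_1\times r$ matrix. The three conditions follow because $\mathbb E\,\mathrm{tr}(U_f^*U_f)^2\le d_1r(d_1+r+1)$ and $\mathrm{tr}\,\Gamma$ is a scaled chi-squared variable.

Let $\hat\Sigma$ be the sample second moment matrix of the predictors. Given the data, and given $\mathcal U$ in the third case, the posterior is Gaussian with covariance $\sigma^2\Pi/n$, where

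$$\Pi=\Gamma^{1/2}(I+\Gamma^{1/2}\hat\Sigma\Gamma^{1/2})^{-1}\Gamma^{1/2}\preceq\Gamma.$$

Operator convexity of the inverse and Cauchy–Schwarz give

$$\mathbb E\,\mathrm{tr}\,\Pi\ge\mathbb E\,\mathrm{tr}\,\Gamma(I+\Gamma)^{-1}\ge\frac{q^2}{q+3q}=\frac q4.$$

Let $e$ be conditionally $N(0,\Pi)$. Then $\mathbb E\|e\|^4\le9q^2$, so the Paley–Zygmund inequality gives $\mathbb P(\|e\|^2\ge q/8)\ge1/576$. By Anderson's inequality [2], a centered Gaussian law gives no more mass to a translated ball than to the centered one. Hence every estimator has squared error at least $\sigma^2q/(8n)$ with probability at least $1/576$.

In the third case, $\mathbb E[\|\mathcal B^*\|_F^2\mid\mathcal V]$ exceeds $1200\sigma^2D/n$ with probability at most $1/1200$. So some fixed $\mathcal V$ has both required properties. □

**Proof of Theorem 4.1.** Condition on all $n+1$ predictors. Let $\bar A_i$ have the rows $\mathrm{Vec}(X_l)^T$ with $i_l=i$, and form the block model as in (9), with $\Lambda_0=2(n+1)\Lambda$.

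For an observation $l$ in task $i$, write $Q=Q_i$. Abstain if $Q_{ll}<1/2$, and otherwise predict

$$\hat\mu_l=-\frac1{Q_{ll}}\sum_{l'\ne l}Q_{ll'}y_{l'},$$

where the sum runs over the observations in task $i$. The run of Algorithm 1 that produces $Q_i$ uses no response from task $i$. So this rule does not use $y_l$, and it can be applied to $l=n+1$.

The number of abstentions is at most $2\sum_i\mathrm{tr}(I-Q_i)$. Moreover,

$$Q_{ll}(\hat\mu_l-\mu_l)=-(QA_i\beta_i)_l-\sum_{l'\ne l}Q_{ll'}\varepsilon_{l'}.$$

The squared off-diagonal entries of $Q$ sum to at most $\|I-Q\|_F^2\le\mathrm{tr}(I-Q)$. Hence the expected total squared error over the observations without abstention is at most four times the middle term of (4).

Apply Theorem 3.3(a) and (9). The rule treats the $n+1$ exchangeable observations symmetrically, so the last one accounts for a fraction $1/(n+1)$ of each expected total. □

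**Proof of Corollary 4.2.** Use blocks of size one, with one component for each nonzero $\omega_j$. Then $\mathrm{edf}\le s(T+1)$, and Theorem 3.3(b) applies. □
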